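\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Logic}{\mathsf{FOHL}^{\mathsf{F,P}}_{\lambda,\iota}}
\newcommand{\TC}{\mathcal{TC}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\fut}{\mathsf{F}}
\newcommand{\past}{\mathsf{P}}
\newcommand{\dn}[1]{{\downarrow_{\bm{#1}}}}
\newcommand{\at}[1]{@_{\bm{#1}}}

\title{A short proof of interpolation for hybrid tense logic\\ with definite descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained and constructive proof of the Craig interpolation theorem of Indrzejczak and Zawidzki for first-order hybrid tense logic with predicate abstracts and definite descriptions, with a constant domain and rigid constants. Tense descriptions and the downarrow binder together define quantification over time. As a result, eight classical tableau rules suffice, and a single formula computes the interpolant at every inference. The same formula applies to the closed tableaux of the original calculus. The proof also covers every first-order definable class of temporal frames.
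\end{abstract}

\section{Introduction}

Hybrid logic equips a modal language with means of referring to states. A nominal $\bm j$ is true at just one state, $\at{j}\varphi$ evaluates $\varphi$ there, and the binder $\downarrow$ gives a name to the state of evaluation. One reward is interpolation. The theorem of \citet{Craig57} fails in many quantified modal logics \citep{Fine79}, but Areces, Blackburn, and Marx (\citeyear{ABM01,ABM03}) showed model-theoretically that it holds in propositional and first-order hybrid logic with $@$ and $\downarrow$. \citet{BM03} then computed the interpolants from tableaux.

\citet{IZ23} extended the latter result to the logic $\Logic$, which has tense operators, predicate abstracts, and Russellian descriptions of both objects and times. They prove completeness for a calculus of thirty-three rules and pass to a second calculus by means of the cut rule. They then add fifteen clauses for computing interpolants to those of \citet{Fitting96} and \citet{BM03}.

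In this paper we prove their theorem from two observations. First, the formula
\[
\dn{y}\,\iota\bm z(\bm y\leftrightarrow\varphi)\qquad(\bm y,\bm z\text{ new})
\]
says that $\varphi$ holds at all times. So $\Logic$ contains two-sorted first-order logic, and every formula can be rewritten into that fragment. Second, once names of both sorts can be quantified away, only predicates need attention. In each tableau rule that mentions predicates, one premise contains them all, and this allows one calculation to serve for every rule. We assume no earlier completeness or interpolation theorem, not even Craig's. The argument works over any first-order definable class of frames, whereas the original one requires closure under generated subframes.

Both observations have precedents. \citet{BS95} showed that hybrid binders reach full first-order expressivity when the universal modality is added. \citet{WZ23} simulate that modality, up to equisatisfiability, with descriptions and an auxiliary world; our definition is an exact variant of their device, made possible by $\downarrow$. The standard translation was used by \citet{BM02} to obtain completeness of hybrid tableaux. Splitting a tableau into two sides, and the completeness argument below, are classical \citep{Smullyan68,Fitting96}. Our interpolant has the form which \citet{GMO20} use for singular geometric rules in sequent calculi; we apply it to all rules at once. Extraction that does not depend on the particular rules is also known for local proofs \citep{KV09}. For hybrid logics with primitive quantifiers over states, interpolation was proved model-theoretically by \citet{GBK22}.

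Section~\ref{sec:prel} recalls the logic and reduces it to its first-order fragment. Section~\ref{sec:calc} presents the calculus, and Section~\ref{sec:compl} proves it sound and complete. The interpolation theorem is proved in Section~\ref{sec:int}, and Section~\ref{sec:concl} compares the two proofs.

\section{Preliminaries}\label{sec:prel}

\subsection{Language and semantics}

There are two sorts, objects and times. Each has countably infinitely many variables and \emph{names}. The names of objects are the individual constants, and the names of times are the nominals. There are also countably many predicates of each arity $n\geq0$. By a \emph{symbol} we mean a predicate or a name; identity and the tense operators are logical. Let $\eta$ range over object variables and constants, and $\bm u,\bm w$ over tense variables and nominals. The formulas of $\Logic$ are given by
\begin{align*}
\varphi::={}&\bot\mid P(\eta_1,\dots,\eta_n)\mid\eta_1=\eta_2\mid\bm\xi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists x\varphi\mid\fut\varphi\mid\past\varphi\mid{}\\
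&(\lambda x\varphi)(\eta)\mid(\lambda x\varphi)(\iota y\varphi)\mid\at{\xi}\varphi\mid\dn{x}\varphi,\\
\bm\xi::={}&\bm u\mid\iota\bm x\varphi.
\end{align*}
We use $\top,\vee,\to,\leftrightarrow,\forall$ as the usual abbreviations. The formula $\varphi[x/\eta]$ results from substituting $\eta$ for $x$, with bound variables renamed to avoid capture.\footnote{Indrzejczak and Zawidzki require $\lambda x$ and $\iota x$ to bind at least one occurrence of the object variable $x$. All our constructions respect this requirement.}

A \emph{model} $\M=(\T,\prec,\D,\I)$ has non-empty sets $\T$ of times and $\D$ of objects, and a binary relation $\prec$ on $\T$. The function $\I$ gives each name a value of its sort, and each $n$-ary predicate $P$ an extension $\I(P,t)\subseteq\D^n$ at each $t\in\T$. For an assignment $v$, let $\I_v$ agree with $\I$ on names and with $v$ on variables. The clauses for $\bot,=,\neg,\wedge,\exists$ are classical, with $\exists x$ ranging over $\D$. The others are as follows.
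\begin{center}
\begin{tabular}{lcp{8.6cm}}
$\M,t,v\models P(\eta_1,\dots,\eta_n)$&iff&$(\I_v(\eta_1),\dots,\I_v(\eta_n))\in\I(P,t)$\\
$\M,t,v\models\bm u$&iff&$t=\I_v(\bm u)$\\
$\M,t,v\models\fut\varphi$&iff&$\M,s,v\models\varphi$ for some $s$ with $t\prec s$\\
$\M,t,v\models\past\varphi$&iff&$\M,s,v\models\varphi$ for some $s$ with $s\prec t$\\
$\M,t,v\models\at{\xi}\varphi$&iff&$\M,s,v\models\bm\xi$ and $\M,s,v\models\varphi$ for some $s$\\
$\M,t,v\models\dn{x}\varphi$&iff&$\M,t,v[\bm x\mapsto t]\models\varphi$\\
$\M,t,v\models\iota\bm x\varphi$&iff&for all $s$: $\M,s,v[\bm x\mapsto s]\models\varphi$ just in case $s=t$\\
$\M,t,v\models(\lambda x\varphi)(\eta)$&iff&$\M,t,v[x\mapsto\I_v(\eta)]\models\varphi$\\
$\M,t,v\models(\lambda x\varphi)(\iota y\psi)$&iff&exactly one $o\in\D$ has $\M,t,v[y\mapsto o]\models\psi$, and for this $o$ we have $\M,t,v[x\mapsto o]\models\varphi$
\end{tabular}
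\end{center}

Throughout the paper we fix a set $\Theta$ of first-order sentences in $\prec$ and $=$, and admit only models in which $(\T,\prec)$ satisfies $\Theta$. The basic logic is the case $\Theta=\emptyset$. For sentences, $\Gamma\models\varphi$ means that $\varphi$ is true at every time of every model at which all of $\Gamma$ is true.

As regards validity, a free variable behaves exactly like a name. We therefore count the parameters of \citet{IZ23} as constants, and state interpolation for sentences. For other formulas, replace the free variables by new names and restore them in the interpolant.

\subsection{The first-order core}

\begin{lemma}\label{lem:all}
Let $\bm x,\bm y,\bm z$ be distinct, with $\bm y,\bm z$ not in $\varphi$. Then
\[
\M,t,v\models\dn{y}\,\iota\bm z(\bm y\leftrightarrow\dn{x}\at{y}\varphi)
\quad\text{iff}\quad
\M,t,v[\bm x\mapsto s]\models\varphi\text{ for all }s\in\T.
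\]
\end{lemma}

\begin{proof}
Write $p(s)$ for $\M,t,v[\bm x\mapsto s]\models\varphi$. With $\bm y$ denoting $t$, the body of the description is true at $s$ iff $(s=t\Leftrightarrow p(s))$. So the left side says that every $s$ satisfies
\[
(s=t\Leftrightarrow p(s))\Leftrightarrow s=t.
\]
This condition is equivalent to $p(s)$.
\end{proof}

We may thus add to the language a quantifier $\exists\bm x$ over $\T$, which leaves the time of evaluation unchanged, and treat it as primitive. By Lemma~\ref{lem:all} it can be eliminated from any formula without changing its meaning or its symbols.

For a list $\bar a$ of names of either sort, $\forall\bar a\,\varphi$ and $\exists\bar a\,\varphi$ are obtained by replacing these names with new variables and quantifying them. Such a quantifier ranges over the reinterpretations of $\bar a$ in the given model. Hence:
\begin{equation}\label{eq:Q}
\forall\bar a\,\varphi\models\varphi;\qquad
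\text{if }\Gamma\models\varphi\text{ and no name from }\bar a\text{ occurs in }\Gamma,\text{ then }\Gamma\models\forall\bar a\,\varphi.\tag{Q}
\end{equation}

An \emph{atom} is a formula of one of the forms
\[
\at{u}P(\eta_1,\dots,\eta_n),\qquad\at{u}\fut\bm w,\qquad\at{u}\bm w,\qquad\eta_1=\eta_2.
\]
\emph{Core formulas} are built from atoms and $\bot$ with $\neg$, $\wedge$ and the two existential quantifiers. Their truth does not depend on the time of evaluation. Since $\at{u}\fut\bm w$ expresses $\bm u\prec\bm w$ and $\at{u}\bm w$ expresses $\bm u=\bm w$, we regard $\Theta$ as a set of core sentences without symbols.

The standard translation takes a formula $\varphi$ of the original language to a core formula $\varphi^{\bm u}$. It is defined by recursion on length, with $z$ and $\bm z$ new variables:
\begin{align*}
\bot^{\bm u}&=\bot,&(\fut\varphi)^{\bm u}&=\exists\bm z(\at{u}\fut\bm z\wedge\varphi^{\bm z}),\\
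(\eta_1=\eta_2)^{\bm u}&=(\eta_1=\eta_2),&(\past\varphi)^{\bm u}&=\exists\bm z(\at{z}\fut\bm u\wedge\varphi^{\bm z}),\\
P(\bar\eta)^{\bm u}&=\at{u}P(\bar\eta),&(\at{\xi}\varphi)^{\bm u}&=\exists\bm z(\bm\xi^{\bm z}\wedge\varphi^{\bm z}),\\
\bm w^{\bm u}&=\at{u}\bm w,&(\dn{x}\varphi)^{\bm u}&=(\varphi[\bm x/\bm u])^{\bm u},\\
(\neg\varphi)^{\bm u}&=\neg\varphi^{\bm u},&(\iota\bm x\varphi)^{\bm u}&=\forall\bm z((\varphi[\bm x/\bm z])^{\bm z}\leftrightarrow\at{u}\bm z),\\
(\varphi\wedge\psi)^{\bm u}&=\varphi^{\bm u}\wedge\psi^{\bm u},&((\lambda x\varphi)(\eta))^{\bm u}&=(\varphi[x/\eta])^{\bm u},\\
(\exists x\varphi)^{\bm u}&=\exists x\,\varphi^{\bm u},&((\lambda x\varphi)(\iota y\psi))^{\bm u}&=\exists z(\forall y(\psi^{\bm u}\leftrightarrow y=z)\wedge(\varphi[x/z])^{\bm u}).
\end{align*}

\begin{lemma}\label{lem:tr}
The formulas $\varphi^{\bm u}$ and $\at{u}\varphi$ are equivalent. Apart from $\bm u$, the symbols and free variables of $\varphi^{\bm u}$ are among those of $\varphi$.
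\end{lemma}

\begin{proof}
By induction on the length of $\varphi$. Each equation transcribes the corresponding satisfaction clause at the time $\I_v(\bm u)$, and introduces no symbol or free variable other than $\bm u$.
\end{proof}

\section{Tableau Calculus}\label{sec:calc}

A rule instance has the form $\frac{\Phi}{\Psi_1\mid\dots\mid\Psi_k}$, where $k\geq1$ and $\Phi,\Psi_1,\dots,\Psi_k$ are finite sets of sentences. It may declare some names \emph{fresh}. It applies to a set $B$ if $\Phi\subseteq B$ and the fresh names do not occur in $B$. The \emph{children} of $B$ are then $B\cup\Psi_1,\dots,B\cup\Psi_k$. A \emph{tableau} for a finite set $\Sigma$ is a finite tree grown in this way from the root $\Sigma$. It is \emph{closed} if every leaf contains $\bot$.

\subsection{Basic rules}

The calculus $\TC_0$ works on core sentences. It has the eight rules of classical logic with identity shown in Figure~\ref{fig:rules}, together with the axioms from $\Theta$. From now on $x$ may be a variable of either sort, and $a,b,c$ are names of the matching sort. For nominals, $b=c$ stands for $@_bc$.

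\begin{figure}[ht]
\begin{gather*}
(\bot)\ \frac{\varphi,\ \neg\varphi}{\bot}\qquad
(\neg\neg)\ \frac{\neg\neg\varphi}{\varphi}\qquad
(\wedge)\ \frac{\varphi\wedge\psi}{\varphi,\ \psi}\qquad
(\neg\wedge)\ \frac{\neg(\varphi\wedge\psi)}{\neg\varphi\mid\neg\psi}\\[6pt]
(\exists)\ \frac{\exists x\varphi}{\varphi[x/a]}\qquad
(\neg\exists)\ \frac{\neg\exists x\varphi}{\neg\varphi[x/b]}\qquad
(\mathsf{ref})\ \frac{}{b=b}\qquad
(\mathsf{RR})\ \frac{\alpha,\ b=c}{\alpha'}\qquad
(\mathsf{ax})\ \frac{}{\ \theta\ }
\end{gather*}
\caption{The calculus $\TC_0$. Here $a$ is fresh, $b$ and $c$ are arbitrary, $\theta\in\Theta$, and $\alpha'$ results from the atom $\alpha$ by replacing an occurrence of $b$ with $c$.}
\label{fig:rules}
\end{figure}

\subsection{Regular rules}

Call a rule instance with fresh names $\bar a$ \emph{regular} if it meets two conditions:
\begin{itemize}
\item[(R1)] $\Phi\models\exists\bar a\,(\bigwedge\Psi_1\vee\dots\vee\bigwedge\Psi_k)$;
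\item[(R2)] either it contains no predicates, or one of its premises, the \emph{head}, contains every predicate that occurs in the instance.
\end{itemize}
Let $\TC$ and $\TC'$ be the calculi of \citet[Sections 3 and 5]{IZ23}. We allow them additional axioms $\at{j}\tau$, where $\tau$ is a valid sentence without symbols; this is how they accommodate frame conditions. These two calculi matter only for part (b) of Lemma~\ref{lem:reg} and of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:reg}
\textup{(a)} All rule instances of $\TC_0$ are regular. \textup{(b)} So are those of $\TC$ and $\TC'$.
\end{lemma}

\begin{proof}
(a) Condition (R1) is classical logic, or the choice of models in the case of $(\mathsf{ax})$. The premise-free rules contain no predicates. In every other rule the first premise is a head.

(b) Each rule states an axiom, a law of identity, or one direction of a satisfaction clause, with a fresh name for the witness where one is needed. This is (R1). For example, the rule for a negated object description says that if $(\lambda x\psi)(\iota y\varphi)$ fails at $\bm j$, then at that time $b$ fails $\psi$, or $b$ fails $\varphi$, or some $a\neq b$ satisfies $\varphi$.

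As for (R2), the premise-free rules contain no predicates, and no rule introduces a predicate absent from its premises. There are eight rules with several premises. In $(\bot)$ both premises have the same predicates. In $(\neg\fut)$, $(\neg\past)$, $(\mathsf{nom})$, $(\mathsf{bridge})$ and $(\mathsf{RR})$, one of the two premises has none. In $(\iota_2^o)$ and $(\iota_2^t)$, one premise contains a description and the others are instances of its body prefixed with $@$, so the former is a head.
\end{proof}

\section{Soundness and Completeness}\label{sec:compl}

\begin{theorem}\label{thm:compl}
A finite set $\Sigma$ of core sentences has a closed $\TC_0$-tableau if and only if it is unsatisfiable.
\end{theorem}

\begin{proof}
\emph{Soundness.} By (R1), a satisfiable node to which a rule is applied has a satisfiable child. So no tableau for a satisfiable set is closed.

\emph{Completeness.} Suppose that $\Sigma$ has no closed tableau. List the rule instances so that each occurs infinitely often, leaving open the choice of the fresh name in $(\exists)$. Put $B_0=\Sigma$. If the premises of the $n$th instance lie in $B_n$, apply it and let $B_{n+1}$ be a child without a closed tableau. Such a child exists, as otherwise $B_n$ would have a closed tableau. If the premises do not all lie in $B_n$, put $B_{n+1}=B_n$.

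Let $H=\bigcup_nB_n$. Then $\bot\notin H$. Moreover, whenever $H$ contains the premises of an instance, it includes one of its sets of conclusions (for some name $a$, in the case of $(\exists)$). In particular $\Theta\subseteq H$, and $H$ contains no pair $\varphi,\neg\varphi$.

Put $b\sim c$ iff $(b=c)\in H$. This relation is reflexive by $(\mathsf{ref})$. It is symmetric and transitive because $(\mathsf{RR})$ leads from $b=b,\ b=c$ to $c=b$, and from $b=c,\ c=d$ to $b=d$. Again by $(\mathsf{RR})$, whether an atom belongs to $H$ depends only on the classes of its names. Let $\T$ and $\D$ consist of the classes of all nominals and of all constants, respectively. Put $\I(b)=[b]$ and
\[
[\bm i]\prec[\bm j]\ \text{ iff }\ \at{i}\fut\bm j\in H,\qquad
([b_1],\dots,[b_n])\in\I(P,[\bm j])\ \text{ iff }\ \at{j}P(b_1,\dots,b_n)\in H.
\]
An atomic sentence is then true in this structure iff it belongs to $H$.

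We show, by induction on the number of connectives and quantifiers in a core sentence $\varphi$, that $\varphi$ is true if $\varphi\in H$ and false if $\neg\varphi\in H$. For atoms and $\bot$ this follows from what was just said. For $\varphi=\neg\psi$, the first claim is the induction hypothesis, and the second follows from it by $(\neg\neg)$. For conjunctions use $(\wedge)$ and $(\neg\wedge)$. If $\exists x\psi\in H$, then $(\exists)$ provides a true instance of $\psi$. If $\neg\exists x\psi\in H$, then $(\neg\exists)$ makes all instances false, which suffices because every element has a name.

Thus $\Theta$ and $\Sigma$ are true, and the structure is a model of $\Sigma$.
\end{proof}

\section{Interpolation}\label{sec:int}

An \emph{interpolant} for $\varphi\to\psi$ is a sentence $\chi$ of $\Logic$ such that $\models\varphi\to\chi$, $\models\chi\to\psi$, and each predicate, constant and nominal of $\chi$ occurs in both $\varphi$ and $\psi$. For the induction a symmetric notion is more convenient. A sentence $\chi$ is a \emph{separator} of $(\Gamma,\Delta)$ if
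\[
\Gamma\models\chi,\qquad\Delta\models\neg\chi,\qquad\text{and each symbol of $\chi$ occurs in both $\Gamma$ and $\Delta$.}
\]
In that case $\neg\chi$ is a separator of $(\Delta,\Gamma)$.

\begin{lemma}\label{lem:sep}
From a closed tableau for $\Gamma\cup\Delta$ built with regular rule instances one can compute a separator of $(\Gamma,\Delta)$.
\end{lemma}

\begin{proof}
We use induction on the tableau. If its root is a leaf, take $\bot$ when $\bot\in\Gamma$, and $\top$ otherwise.

Now let $\frac{\Phi}{\Psi_1\mid\dots\mid\Psi_k}$ be applied at the root. By symmetry we may assume that its head, if it has one, belongs to $\Gamma$. The induction hypothesis gives separators $\chi_i$ of $(\Gamma\cup\Psi_i,\Delta)$ for $i=1,\dots,k$. Let $\delta$ be the conjunction of the premises that are not in $\Gamma$, or $\top$ if there are none. These premises belong to $\Delta$. Put
\begin{equation}\label{eq:main}
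\rho=(\delta\to\chi_1\vee\dots\vee\chi_k),\qquad\chi=\forall\bar b\,\rho,\tag{$*$}
\end{equation}
where $\bar b$ lists the names of $\rho$ that do not occur in $\Gamma$. We check the three conditions.

\emph{Symbols.} All symbols of $\delta$ and of the $\chi_i$ occur in $\Delta$. The names of $\chi$ occur in $\Gamma$ by the choice of $\bar b$. Each predicate of $\chi$ occurs in $\Gamma$, in $\delta$, or in some $\Psi_i$. In the last two cases it occurs in the head by (R2), and so again in $\Gamma$.

\emph{$\Delta\models\neg\chi$.} The set $\Delta$ entails $\delta$ and every $\neg\chi_i$, hence $\neg\rho$. By \eqref{eq:Q} it entails $\neg\chi$.

\emph{$\Gamma\models\chi$.} Suppose that $\Gamma$ and $\delta$ are true at $t$ in $\M$. Then so is $\Phi$. By (R1) we can reinterpret the fresh names so that some $\Psi_i$ becomes true at $t$. These names do not occur in $\Gamma$, so $\Gamma$ stays true, and therefore $\chi_i$ is true at $t$ in the modified model. They do not occur in $\Delta$ either, hence not in $\chi_i$, so $\chi_i$ is true at $t$ in $\M$. This shows $\Gamma\models\rho$, and \eqref{eq:Q} gives $\Gamma\models\chi$.
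\end{proof}

\begin{theorem}[Craig interpolation]\label{thm:main}
Over the frames defined by any set $\Theta$ of first-order conditions, and in particular over all frames, every valid implication $\varphi\to\psi$ of $\Logic$ has an interpolant. More precisely, let $\bm j$ be a nominal occurring in neither $\varphi$ nor $\psi$.
\begin{itemize}
\item[\textup{(a)}] The set $\{\varphi^{\bm j},\neg\psi^{\bm j}\}$ has a closed $\TC_0$-tableau, and an interpolant can be computed from any such tableau.
\item[\textup{(b)}] The same procedure computes an interpolant from any closed tableau for $\{\at{j}\varphi,\neg\at{j}\psi\}$ in $\TC$ or $\TC'$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tr} the set $\{\varphi^{\bm j},\neg\psi^{\bm j}\}$ is unsatisfiable, so it has a closed tableau by Theorem~\ref{thm:compl}. In both (a) and (b), apply Lemmas~\ref{lem:reg} and~\ref{lem:sep} with the first sentence as $\Gamma$ and the second as $\Delta$. In view of Lemma~\ref{lem:tr}, the separator $\chi$ satisfies
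\[
\at{j}\varphi\models\chi\qquad\text{and}\qquad\chi\models\at{j}\psi,
\]
and each of its symbols other than $\bm j$ occurs in both $\varphi$ and $\psi$.

Let $\chi^*$ be $\dn{x}\chi[\bm j/\bm x]$, where $\bm x$ is new, with the tense quantifiers eliminated by Lemma~\ref{lem:all}. It contains only symbols common to $\varphi$ and $\psi$. Given $\M$ and $t$, let $\M'$ be $\M$ with $\bm j$ reinterpreted as $t$. The sentences $\varphi,\chi^*,\psi$ have the same truth values at $t$ in $\M$ as $\at{j}\varphi,\chi,\at{j}\psi$, respectively, have at $t$ in $\M'$. Hence $\models\varphi\to\chi^*$ and $\models\chi^*\to\psi$.
\end{proof}

If $\Theta$ is recursively enumerable, then so are the closed $\TC_0$-tableaux. In that case part (a) gives an algorithm that finds an interpolant from the valid implication alone.

\begin{example}
Let $\Theta=\emptyset$, let $Q$ be a nullary predicate, and consider the valid implication
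\[
\iota\bm xQ\to(\at{k}Q\to\bm k).
\]
In $\TC$ the left side is $\at{j}\iota\bm xQ$, and the right side unfolds to $\at{k}Q$ and $\neg\at{j}\bm k$. The rule $(\iota_2^t)$ infers $\at{j}\bm k$ from the head $\at{j}\iota\bm xQ$ and the premise $\at{k}Q$, after which the branch closes. Up to equivalence, \eqref{eq:main} yields $\at{j}\bm k$ at the closure step and $\forall\bm y(\at{y}Q\to\at{j}\bm y)$ at the step $(\iota_2^t)$. The interpolant is equivalent to
\[
\dn{x}\forall\bm y(\at{y}Q\to\at{x}\bm y),
\]
which says that $Q$ holds at no other time.

The quantifier is needed here. The clause printed by \citet{IZ23} for the one-premise version of $(\iota_2^t)$ binds $\bm k$ with $\downarrow$, and gives $\dn{y}(\neg\at{y}Q\vee\at{j}\bm y)$. This sentence is always true at the time named by $\bm j$, so it does not refute the right side. Formula \eqref{eq:main} thus also corrects that clause.
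\end{example}

\section{Conclusion}\label{sec:concl}

The present proof differs from that of \citet{IZ23} in two respects. The modal operators, abstracts and descriptions are each treated once, in a line of the translation, so completeness is needed only for classical rules. And the whole list of interpolation clauses, including the inherited ones, is replaced by \eqref{eq:main}. Since \eqref{eq:main} is indifferent to the number of premises, no rule has to be reformulated and the cut rule is never used. Although the procedure accepts the closed tableaux of $\TC$ and $\TC'$, the completeness of those calculi is neither used nor claimed here.

Indrzejczak and Zawidzki ask whether their result extends to calculi in which frame conditions, such as geometric ones, are expressed by rules containing nominals. A geometric rule contains no predicates and satisfies (R1) on the corresponding frames. It is therefore regular, and Lemma~\ref{lem:sep} applies to tableaux that use it.

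The method depends on tense descriptions. Our interpolants may contain them even when $\varphi$ and $\psi$ do not, so the argument does not reprove the theorem of \citet{BM03} for the description-free language. We leave open whether a similarly uniform calculation can be kept within that language.

\end{document}
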